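# Two-Sided Regret Bounds for Gaussian Process Bandits with an Arbitrary Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

A player may evaluate a Gaussian process $T$ times, with or without noise, and must then name a point where it is nearly maximal. We ask which property of the kernel decides how well this can be done. The answer is a chaining functional in which each cell is measured by the smallest posterior diameter that an experiment devoted to that cell can achieve. For every kernel and noise level, this functional determines the regret of the optimal strategy, in the worst case over the priors that the kernel dominates, up to factors of $\log T$ in the regret and the budget. All constants are universal. We also give a necessary and sufficient condition for a Hölder kernel to beat the trivial regret in high dimension, and two-sided bounds on the optimal expected reward of each individual centered prior.

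## 1 INTRODUCTION

Gaussian process (GP) priors are a standard tool for optimizing functions that are expensive to evaluate. Grünewälder et al. (2010) bounded the regret of the Bayes-optimal strategy for noiseless observations and Hölder kernels. Their lower bound uses one specially built process, so it says nothing about the kernel that a user has chosen. They asked whether finer properties of the kernel, such as spectral ones, can be brought into the analysis, and what happens under noise.

To see what a full answer must capture, consider tuning a system that has exponentially many architectures, each with its own parameters. No affordable experiment learns the whole reward function. It may still be cheap to compare the architectures roughly, commit to one, and then learn its parameters. What counts is how much can be learned about one region at a time, and how much is lost by committing to it.

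Existing bounds do not measure this. Those based on information gain (Srinivas et al., 2010) charge for learning the whole function. Contal and Vayatis (2016) combine them with generic chaining, and their lower bound concerns the discretization error. Wüthrich et al. (2021) treat large domains in the worst case over kernels, and leave open which kernels allow a budget polynomial in the dimension. General lower bounds are known for different games. Ma and Scarlett (2026) show that information gain governs noisy cumulative regret over a ball of the reproducing kernel Hilbert space (RKHS). Maiti et al. (2026) relate non-adaptive best-arm identification in linear bandits to a Gaussian width, and show that adaptivity can do better. To our knowledge, no two-sided bound on Bayesian simple regret was known for general kernels.

Our upper bound descends a chaining tree and runs a new experiment in each cell that it enters. The main work is to show that nothing is substantially better. The key tool is a Sudakov-type inequality for regret. We offer the player a large random pool of arms. Any arm that looks good to the player then has exponentially many rivals, in the population behind the pool, that look almost as good and are still uncertain. This forces the player's reward well below the maximum of the pool.

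## 2 MAIN RESULTS

Let $X$ be the space of arms, $k$ the kernel and $\eta\ge0$ the standard deviation of the noise. A *design* $Z$ is a finite list of arms, and $k_Z$ is the posterior covariance after playing it. Write $\operatorname{diam}(A,k)$ for the diameter of $A$ in the canonical distance of $k$. Define
$$\Delta_n(A)=\inf_{|Z|\le n}\operatorname{diam}(A,k_Z),\qquad \Gamma_n(k)=\inf_{(\mathcal A_j)}\ \sup_{x\in X}\ \sum_{j\ge0}2^{j/2}\Delta_n(A_j(x)).$$
The infimum is over *admissible sequences*: successively finer partitions of $X$ with $|\mathcal A_0|=1$ and $|\mathcal A_j|\le2^{2^j}$. The cell of $\mathcal A_j$ containing $x$ is $A_j(x)$. Thus $\Gamma_0$ is Talagrand's functional $\gamma_2$.

Let $R_T(\mu,\kappa)$ be the regret of the optimal strategy for prior mean $\mu$ and covariance $\kappa$. Put
$$\bar R_T(\kappa)=\sup_\mu R_T(\mu,\kappa),\qquad R^*_T(k)=\sup_{\kappa\preceq k}\bar R_T(\kappa),$$
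where $\kappa\preceq k$ means that $k-\kappa$ is positive semi-definite. This class contains every posterior that can arise during the game. No member has larger canonical distances or information gain than $k$.

**Every kernel.** Our main result (Theorems 4.2 and 4.6) is that, for $T\ge2$ and $n\ge1$,
$$R_T^*(k)\le3\,\Gamma_n(k)\quad\text{if }T\ge n(2+\log_2n),$$
$$R_T^*(k)\ge\frac{c}{\log T}\,\Gamma_n(k)\quad\text{if }n\ge CT\log T.$$
Throughout, $c$ and $C$ denote positive universal constants.

Without noise, the functional is spectral. Let $\omega_p(A)$ be the Kolmogorov width of $\{k(x,\cdot):x\in A\}$, that is, its smallest uniform distance from a $p$-dimensional subspace of the RKHS. Then $\omega_{n+1}\le\Delta_n$ and $\Delta_{2n}\le4\omega_n$. Appendix A proves this and compares $\Gamma_n$ with earlier bounds. It includes an example where those bounds need exponentially more evaluations.

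**High dimension.** The second result (Theorem 4.9) keeps the kernel fixed and loses nothing in the budget. For Hölder kernels on $[0,1]^D$, regret $O(\sqrt D)$ needs no evaluations. For subexponential $T$, we have $\bar R_T(k)=o(\sqrt D)$ if and only if, for every fixed accuracy, the cube can be covered by $e^{o(D)}$ sets, each learnable to that accuracy with $T$ evaluations. For periodic stationary kernels with lengthscale of order $\sqrt D$, this happens exactly when $T$ evaluations suffice to learn the whole function in mean square, up to an additive constant.

**A single prior.** The third result (Theorem 4.10) involves no worst case. It determines the optimal expected reward of each centered prior, up to logarithmic factors and a polynomial change of budget.

## 3 BACKGROUND

We assume only that $X$ is a compact metric space and that the centered GP with covariance $k$ has continuous paths. The same then holds for every covariance $\kappa\preceq k$. Mean functions are continuous.

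### 3.1 GAUSSIAN PROCESSES

For a centered process $f$ with covariance $\kappa$, put $d(x,y)^2=\mathbb E(f(x)-f(y))^2$ and $w(A,\kappa)=\mathbb E\sup_Af$. Both are monotone in $\kappa$. The canonical distance of $\kappa_Z$ is written $d_Z$.

Let $N_n(A,\varepsilon)$ be the least number of sets covering $A$ such that each has $d_Z$-diameter at most $\varepsilon$ for its own design $Z$ with $|Z|\le n$. For $n=0$ this is an ordinary covering number.

#### 3.1.1 Bounds on the Expected Supremum

We use three classical results (Talagrand, 2014, Chapter 2).

**Theorem 3.1** *(i) (Sudakov) If $A$ contains $M$ points at mutual distance at least $\varepsilon$, then $w(A,\kappa)\ge c_1\varepsilon\sqrt{\log M}$, where $c_1\in(0,1]$ is universal.*

*(ii) (Dudley) $w(A,\kappa)\le C\int_0^\infty\sqrt{\log N_0(A,u)}\,du$.*

*(iii) (Talagrand) The set $A$ has an admissible sequence with $\sup_x\sum_j2^{j/2}\operatorname{diam}(A_j(x),\kappa)\le Cw(A,\kappa)$.*

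#### 3.1.2 Inequalities

A $\delta$-Lipschitz function $W$ of a standard Gaussian vector satisfies $\mathbb Ee^{\lambda(W-\mathbb EW)}\le e^{\lambda^2\delta^2/2}$ and $\operatorname{Var}W\le\delta^2$. So does the supremum of a GP with variances at most $\delta^2$ (Boucheron et al., 2013).

Let $r$ be a GP with any mean, and let $A=A^1\cup\dots\cup A^M$ have diameter at most $\delta$. Applying the exponential bound to $\sup_{A^i}r-r(x_0)$, with $x_0\in A$, gives
$$\mathbb E\sup_Ar\le\max_i\mathbb E\sup_{A^i}r+\delta\sqrt{2\log M}.\tag{1}$$

We also need the restricted invertibility theorem of Bourgain and Tzafriri, in the form proved by Spielman and Srivastava (2012).

**Theorem 3.2** *A nonzero positive semi-definite $n\times n$ matrix $K$ has a principal submatrix of size at least $\lfloor\operatorname{tr}K/(4\|K\|)\rfloor$ whose eigenvalues are all at least $\operatorname{tr}K/(4n)$.*

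#### 3.1.3 The Posterior Process

The posterior variance of a linear combination $\ell(f)$ of values of $f$, given the design $Z$, is
$$\min_a\Big\{\operatorname{Var}\Big(\ell(f)-\sum_ia_if(z_i)\Big)+\eta^2|a|^2\Big\}.\tag{2}$$
Hence $\kappa_Z\preceq\kappa$, and $\kappa\preceq k$ implies $\kappa_Z\preceq k_Z$. Under adaptive play the posterior is Gaussian with covariance $\kappa_Z$, where $Z$ lists the arms played so far.

On a finite set $F\ni x_0$ of diameter at most $\delta$, we can write $f(x)-f(x_0)=\langle g,\psi_x\rangle$, with $g$ a standard Gaussian vector and $|\psi_x|\le\delta$.

Let $\mathcal F_t$ be the history after $t$ plays, with the player's own randomness included in $\mathcal F_0$. For any standard Gaussian vector $g$ that is linear in $f$, the law of $g$ given $\mathcal F_t$ is $\mathcal N(y_t,\Sigma_t)$, where $y_0=0$, $\Sigma_0=I$ and
$$y_t=y_{t-1}+\zeta_tu_t,\qquad\Sigma_t=\Sigma_{t-1}-u_tu_t^\top,\qquad|u_t|^2\le\min\{1,\kappa(x_t,x_t)/\eta^2\}.\tag{3}$$
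Here $u_t$ is $\mathcal F_{t-1}$-measurable, $\zeta_t$ is standard normal and independent of $\mathcal F_{t-1}$, and the minimum is read as $1$ if $\eta=0$. Indeed, if $v$ is the current variance of $f(x_t)$, then $u_t=\operatorname{Cov}(g,f(x_t)\mid\mathcal F_{t-1})/\sqrt{v+\eta^2}$, with $0/0=0$. The arms played need not lie in $F$.

## 4 THE BANDIT GAME WITH AN ARBITRARY KERNEL

### 4.1 GAME DEFINITION

The reward function is $r=\mu+f$. The player knows its law, the noise level and $T$. For $t=1,\dots,T$, the player chooses $x_t\in X$ and observes $r(x_t)$ plus independent $\mathcal N(0,\eta^2)$ noise. The player then recommends an arm $\hat x$. We set
$$R_T(\mu,\kappa)=\inf_{\text{strategies}}\mathbb E\big[\sup_Xr-r(\hat x)\big].$$
For $\eta=0$, the regret of Grünewälder et al. (2010), which scores the best arm played, lies between $R_T$ and $R_{T-1}$.

Our lower bounds use the mean only to select a finite *pool* $S\subset X$. In the pool game the mean is zero and any arm may be played, but $\hat x$ must lie in $S$. The regret is $\mathbb E[\max_Sf-f(\hat x)]$.

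**Lemma 4.1** *The optimal regret in every pool game is at most $\bar R_T(\kappa)$. Consequently, for every $A\subset X$,*
$$w(A,\kappa)\le\bar R_T(\kappa)+\sqrt T\operatorname{diam}(A,\kappa).\tag{4}$$

PROOF. Take $\mu=-\Lambda\operatorname{dist}(\cdot,S)$, so that $\sup r\ge\max_Sf$. Let $s(x)$ be a nearest point of $S$ to $x$. Replacing $\hat x$ by $s(\hat x)$ costs at most
$$\mathbb E\sup_x\{f(x)-f(s(x))-\Lambda\operatorname{dist}(x,S)\}.$$
This tends to zero as $\Lambda\to\infty$, by uniform continuity and dominated convergence.

If $S\subset A$, the expected reward in the pool game is $\mathbb E\langle y_T,\psi_{\hat x}\rangle$, which is at most $\sqrt T\operatorname{diam}(A,\kappa)$ by (3). Taking the supremum over $S$ gives (4). □

### 4.2 A GUARANTEE FOR THE OPTIMAL STRATEGY

We bound the regret of the optimal strategy by that of a simpler one, which uses $O(\log T)$ batches.

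**Theorem 4.2** *If $n\ge1$ and $T\ge n(2+\log_2n)$, then $R^*_T(k)\le3\Gamma_n(k)$.*

PROOF. Fix an admissible sequence and, for each cell $A$ at each level, a design $Z_A$ of size at most $n$. Put $\delta_A=\operatorname{diam}(A,k_{Z_A})$. It suffices to achieve regret $3\sup_x\sum_j2^{j/2}\delta_{A_j(x)}$ for every $\mu$ and $\kappa\preceq k$.

Let $J=\lceil\log_2n\rceil$ and $A_0=X$. At stage $j=0,\dots,J$, the player does the following.

- Play $Z_{A_j}$.
- If $j<J$, move to the child $A_{j+1}$ of $A_j$ on which the supremum of $r$ has the largest posterior expectation.

At the end, the player recommends a maximizer of the posterior mean.

After stage $j$, the posterior diameter of $A_j$ is at most $\delta_{A_j}$. This cell has at most $2^{2^{j+1}}$ children, so by (1) the move costs at most $2\cdot2^{j/2}\delta_{A_j}$. The regret is therefore at most
$$\mathbb E\Big[2\sum_{j<J}2^{j/2}\delta_{A_j}+w(A_J,k_{Z_{A_J}})\Big].\tag{5}$$

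To bound the last term, fix a finite $F\subset X$ and put $W(A)=w(A\cap F,k_{Z_A})$ for cells meeting $F$. Let $A$ have level $j\ge J$ and let $A'$ be a child. Conditioning on observations at $Z_{A'}$ splits the process with covariance $k_{Z_A}$ into two parts. The first has rank at most $n$ and diameter at most $\delta_A$ on $A$, so its expected supremum there is at most $\sqrt n\,\delta_A\le2^{j/2}\delta_A$. The second has covariance $\preceq k_{Z_{A'}}$. Together with (1), this gives
$$W(A)\le3\cdot2^{j/2}\delta_A+\max_{A'}W(A').$$
Once $2^j\ge2\log|F|$, we have $W(A)\le2^{j/2}\delta_A$ directly. Iterating, and taking the supremum over $F$, bounds the last term of (5) by $3\sup_{x\in A_J}\sum_{j\ge J}2^{j/2}\delta_{A_j(x)}$. □

### 4.3 A SUDAKOV INEQUALITY FOR REGRET

The next bound holds for the given covariance itself.

**Theorem 4.3** *Let $T\ge2$, $m\ge1$, $\varepsilon>0$ and $\operatorname{diam}(A,\kappa)\le\delta$. If*
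$$N_T(A,\varepsilon)>1+e^m\log N_0(A,\varepsilon/4),$$
*then*
$$\bar R_T(\kappa)\ge c\,\frac{\varepsilon^2}{\delta}\sqrt m-C\delta\sqrt{\log(Tm)}.$$

PROOF. Rescale the process and the noise so that $\delta=1$. The hypothesis then forces $\varepsilon<1$.

*The population.* Call $\{x:d_Z(x,z)\le\varepsilon/4\}$, with $|Z|\le T$, a *posterior ball*. Let $F\subset A$ be an $\varepsilon/4$-net with $|F|\le N_0(A,\varepsilon/4)$.

Suppose that every nonempty subset of $F$ had a fraction at least $e^{-m}$ of its points in some posterior ball. Greedy removal would then cover $F$ by at most $1+e^m\log|F|$ posterior balls. Since $d_Z\le d$, doubling their radii would cover $A$, contrary to the hypothesis. Hence the uniform measure $\nu$ on some subset of $F$ satisfies
$$\nu(B)\le e^{-m}\quad\text{for every posterior ball }B.\tag{6}$$

Represent the process on $F$ by $\langle g,\psi_x\rangle$ with $|\psi_x|\le1$. For $b\ge0$, define the upper quantile and its mean,
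$$Q_b(y)=\max\{a:\nu(\langle y,\psi\rangle\ge a)\ge e^{-b}\},\qquad q(b)=\mathbb EQ_b(g).$$
The function $Q_b$ is 1-Lipschitz in $y$ and nondecreasing in $b$, and $\nu(\langle y,\psi\rangle>Q_b(y))<e^{-b}$.

Since $2/e<1$, we have $Q_1(g)+Q_1(-g)\ge0$, so $q(1)\ge0$. Since $\mathbb Ee^{\lambda Q_m(g)}\le e^{m+\lambda^2/2}$ for $\lambda>0$, we have $q(m)\le\sqrt{2m}$.

*The pool.* Put
$$\theta=c_1\varepsilon/4,\qquad\ell=\theta^2m/576,\qquad G=\theta\sqrt\ell/2=\theta^2\sqrt m/48.$$
We prove that the regret is at least $G/2-C\sqrt{\log(Tm)}$. If $\ell<3$, then $G<1$ and this is trivial, so assume $\ell\ge3$.

The interval $[1,1+m/2]$ contains at least $m/(8\ell)$ consecutive intervals of length $2\ell$. Hence some $b\ge1$ with $b+3\ell\le m$ satisfies
$$q(b+2\ell)-q(b)\le12\ell/\sqrt m=G.\tag{7}$$
Let the pool consist of $N=\lceil e^b\rceil$ independent draws $s_1,\dots,s_N$ from $\nu$. They are independent of $f$ and known to the player. Fix any strategy.

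The first proposition says that the uncertainty left by the player lifts the quantiles.

**Proposition 4.4** *For every $t\le T$,*
$$Y_t:=\mathbb E[Q_{b+2\ell}(g)\mid\mathcal F_t]\ge Q_b(y_t)+2G-3.$$

PROOF. Work conditionally on $\mathcal F_t$, and let $Z$ list the arms played. Let $\nu'$ be $\nu$ conditioned on $\langle y_t,\psi\rangle\ge Q_b(y_t)$, so that $\nu'\le e^b\nu$. Draw $M=\lceil e^\ell\rceil$ independent points from $\nu'$, independently of $g$. There are three bad events.

- Two of the points are within $d_Z$-distance $\varepsilon/4$. By (6), this has probability at most $\binom M2e^{b-m}\le2e^{-\ell}$.
- One of the points has $\langle g,\psi\rangle>Q_{b+2\ell}(g)$. This has probability at most $Me^{-2\ell}\le2e^{-\ell}$.
- The points are separated, but the maximum of $\langle g-y_t,\psi\rangle$ over them is below $\theta\sqrt\ell-2$. By Theorem 3.1(i) and Chebyshev's inequality, this has probability at most $1/4$.

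These probabilities sum to less than $1/2$. Outside the three events, $Q_{b+2\ell}(g)\ge Q_b(y_t)+2G-2$. The conditional variance of $Q_{b+2\ell}(g)$ is at most 1, so its mean is within 1 of every median. □

The second proposition says that the player cannot overfit the pool. It uses the Gaussian perturbation argument of PAC-Bayesian margin bounds (Langford and Shawe-Taylor, 2002).

**Proposition 4.5** *The set $I_t=\{i:\langle y_t,\psi_{s_i}\rangle>Q_b(y_t)+1\}$ satisfies $\mathbb E|I_t|\le8(mT+10)$.*

PROOF. Put $H(y)=\#\{i:\langle y,\psi_{s_i}\rangle>Q_{b-1}(y)\}$. For fixed $y$ this is binomial with mean at most $2e$, so $\mathbb Ee^{H(y)}\le e^{10}$.

Let $P_y=\mathcal N(y,\tau^2I)$ with $\tau^{-2}=2(b+1)$. For every pool, the variational formula for relative entropy gives
$$\int H\,dP_{y_t}\le(b+1)|y_t|^2+\log\int e^H\,dP_0.$$
By (3) and Jensen's inequality, the right side has expectation at most $mT+10$.

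Now fix the pool and $y_t$, and let $g'$ be standard Gaussian. The expectation of $\nu(\tau\langle g',\psi\rangle>1)$ is at most $e^{-b-1}$. So with probability at least $1-1/e$ this mass is at most $e^{-b}$. In that case
$$\nu\big(\langle y_t+\tau g',\psi\rangle>Q_b(y_t)+1\big)\le2e^{-b}<e^{1-b},$$
and hence $Q_{b-1}(y_t+\tau g')\le Q_b(y_t)+1$.

Each $i\in I_t$ has $\langle g',\psi_{s_i}\rangle\ge0$ with probability at least $1/2$. It is therefore counted in $H(y_t+\tau g')$ with probability at least $1/2-1/e>1/8$. Thus $|I_t|\le8\int H\,dP_{y_t}$. □

*The player's reward.* Let $U$ be the maximum of $0$, of $\langle g-y_T,\psi_{\hat x}\rangle$, and of all $\langle g-y_t,\psi_{s_i}\rangle$ with $1\le t\le T$ and $i\in I_t$. Since $I_t$ is $\mathcal F_t$-measurable and $\hat x$ is $\mathcal F_T$-measurable,
$$\mathbb Ee^{\lambda U}\le\Big(2+\sum_t\mathbb E|I_t|\Big)e^{\lambda^2/2}\qquad(\lambda>0).$$
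Hence $\mathbb EU\le C\sqrt{\log(Tm)}$.

Write $\hat x=s_i$. Let $t$ be the first time with $i\in I_t$, or $t=T$ if there is none. Since $I_0=\emptyset$, we have $t\ge1$ and $i\notin I_{t-1}$. By (3),
$$\langle g,\psi_{\hat x}\rangle\le Q_b(y_{t-1})+1+|\zeta_t|+U.$$
Combine this with Proposition 4.4, with $Y_0=q(b+2\ell)$ and with (7). We obtain
$$Q_b(g)-\langle g,\psi_{\hat x}\rangle\ge G-\Xi,$$
where
$$\Xi=|Q_b(g)-q(b)|+\max_t|Y_t-Y_0|+\max_t|\zeta_t|+U+4.$$
The first two terms have expectations at most 1 and 2, by the Gaussian variance bound and Doob's inequality. Thus $\mathbb E\Xi\le C\sqrt{\log(Tm)}$.

The event $\mathcal E=\{\max_i\langle g,\psi_{s_i}\rangle\ge Q_b(g)\}$ has probability at least $1-1/e$. The realized regret is nonnegative, so it is at least $G\mathbf 1_{\mathcal E}-\Xi$. Its expectation is at least $G/2-C\sqrt{\log(Tm)}$.

The strategy was allowed to depend on the pool, so some fixed pool has optimal regret at least this large. Lemma 4.1 completes the proof of Theorem 4.3. □

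### 4.4 THE MATCHING LOWER BOUND

**Theorem 4.6** *If $T\ge2$ and $n\ge CT\log T$, then $\Gamma_n(k)\le C\log T\cdot R^*_T(k)$.*

PROOF. Write $R=R^*_T(k)$. We build an admissible sequence, with a design for each cell. The first proposition provides the root. Like the lower bound of Ma and Scarlett (2026), it starts from a design that maximizes a determinant.

**Proposition 4.7** *Some design $Z$ with $|Z|\le CT\log T$ satisfies $\operatorname{diam}(X,k_Z)\le CR\sqrt{\log T}$.*

PROOF. Let $n_0=\lceil C_0T\log T\rceil$, with $C_0$ a large constant. Choose $Z=(z_1,\dots,z_{n_0})$ to maximize $\det(K+\eta^2I)$, where $K=k(Z,Z)$. If the maximum is zero, then $\eta=0$ and fewer than $n_0$ evaluations determine the process, so we are done.

Otherwise, let $Z_{-i}$ be $Z$ without $z_i$. The determinant equals the one for $Z_{-i}$ times $k_{Z_{-i}}(z_i,z_i)+\eta^2$. So $z_i$ maximizes $k_{Z_{-i}}(x,x)$ over $x$. With $s^2=\min_ik_{Z_{-i}}(z_i,z_i)$, it follows that
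$$k_Z(x,x)\le s^2\ \text{ for all }x,\qquad\operatorname{diam}(X,k_Z)\le2s.$$

We may assume $s>0$. Put $\rho=\max(s,\eta)$, $\beta=s^2/\rho^2$ and $B=\beta T$. Let $\kappa$ be the posterior covariance given $Z$ at noise level $\rho$. For every prior covariance dominated by $\kappa$, the updates (3) satisfy
$$\sum_{t\le T}|u_t|^2\le B.\tag{8}$$
Indeed, either $\beta=1$, or $\rho=\eta$ and $\kappa=k_Z$.

*Case $B\le1/4$.* Here $\kappa=k_Z$. Take a pool of two arms at distance $\delta=\operatorname{diam}(X,k_Z)$, and write their difference as $\delta g$ with $g$ scalar. By (8), the regret is at least
$$\delta\big(\mathbb Eg_+-\mathbb E(y_T)_+\big)\ge\delta\big((2\pi)^{-1/2}-\sqrt B/2\big)\ge\delta/8.$$

*Case $B>1/4$.* The matrix $K'=\kappa(Z,Z)=\rho^2K(K+\rho^2I)^{-1}$ has norm at most $\rho^2$. Its $i$-th diagonal entry is $v\rho^2/(v+\rho^2)$, where $v\ge s^2$ is the variance at $z_i$ given the other observations. This entry is at least $s^2/2$.

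Theorem 3.2 gives a set $S$ of $N\ge\lfloor n_0\beta/8\rfloor$ arms with $K_S:=\kappa(S,S)\succeq\sigma^2I$, where $\sigma^2=s^2/8$. Consider the process
$$f(x)=\sigma\,\kappa(x,S)K_S^{-1}g,\qquad g\sim\mathcal N(0,I_N).$$
Its covariance is dominated by $\kappa$, because $\sigma^2K_S^{-2}\preceq K_S^{-1}$. Its values on $S$ are $\sigma g_i$. The regret in the pool game on $S$ is therefore at least $\sigma(\mathbb E\max_ig_i-\mathbb E\max_iy_{T,i})$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The function $a\varphi(a)$ decreases on $[1,\infty)$, starting above $1/5$. Choose $a\ge1$ with $a\varphi(a)=1/(20B)$. Since $B\le T$, we have $a^2\le16\log T$.

We first bound the player's reward. For $\zeta$ standard normal, put $h(y,v)=\mathbb E(|y+\sqrt v\,\zeta|-a)_+$ and $p=h(0,1)$. For $0<v\le1$,
$$\partial_vh(0,v)=\varphi(a/\sqrt v)/\sqrt v\le\varphi(a),$$
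and in particular $p\le\varphi(a)$. Convexity gives $h(y,v)\ge\max\{h(0,v),|y|-a\}$, so
$$(|y|-a-p)_+\le h(y,v)-h(0,v).$$
Let $v_i$ be the final posterior variance of $g_i$. Then $\mathbb Eh(y_{T,i},v_i)=p$, and hence
$$\mathbb E(|y_{T,i}|-a-p)_+\le p-\mathbb Eh(0,v_i)\le\varphi(a)\,\mathbb E(1-v_i).$$
By (8), $\sum_i(1-v_i)\le B$. Therefore
$$\mathbb E\max_iy_{T,i}\le a+(B+1)\varphi(a)\le a+1/a.$$

Next we bound the maximum. The function $1/\Phi$ is convex and $\mathbb E[1/\Phi(\max_ig_i)]=N/(N-1)$. So $\Phi(\mathbb E\max_ig_i)\ge1-1/N$. For $C_0$ large,
$$1-\Phi(a+2/a)\ge\frac{\varphi(a+3/a)}a\ge\frac{e^{-8}}{20Ba^2}\ge\frac1N.$$
Thus $\mathbb E\max_ig_i\ge a+2/a$, and $R\ge\sigma/a\ge cs/\sqrt{\log T}$. □

The second proposition splits any cell that is too wide.

**Proposition 4.8** *There is a universal $C_1$ with the following property. Let $\kappa\preceq k$, $\delta=\operatorname{diam}(A,\kappa)$ and $m\ge C_1\log T$. If $\delta\sqrt m>C_1R$, then $N_T(A,\delta/2)\le2^m$ for the covariance $\kappa$.*

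PROOF. By (4), $w(A,\kappa)\le\delta(\sqrt m+\sqrt T)$. Theorem 3.1(i) then gives $\log N_0(A,\delta/8)\le C(m+T)$. For large $C_1$, it follows that $1+e^{m/2}\log N_0(A,\delta/8)\le2^m$.

If the conclusion failed, Theorem 4.3 with $m/2$ in place of $m$ would give
$$R\ge c\delta\sqrt m-C\delta\sqrt{\log(Tm)}\ge c\delta\sqrt m/2.$$
For large $C_1$ this is a contradiction. □

We now build the partitions. Let $j_0$ be the least integer with $2^{j_0}\ge C_1\log T$, and let $j_1=\max(j_0,\lceil\log_2T\rceil)$. Each cell $A$ carries a design $W_A$. Write
$$a_j(x)=2^{j/2}\operatorname{diam}(A,k_{W_A}),\qquad A=A_j(x).$$

For $j\le j_0$, take $\mathcal A_j=\{X\}$ with the design of Proposition 4.7. Then $\sum_{j\le j_0}a_j\le CR\log T$.

For $j_0\le j<j_1$, leave a cell and its design unchanged if $a_j\le C_1R$ on it. Otherwise, apply Proposition 4.8 with $m=2^j$ and $\kappa=k_{W_A}$. This splits the cell into at most $2^{2^j}$ parts. Each part has its diameter halved by adding at most $T$ arms to $W_A$. Admissibility is preserved, and in both cases
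$$a_{j+1}\le a_j/\sqrt2+\sqrt2\,C_1R.$$
Hence $\sum_{j\le j_1}a_j(x)\le CR\log T$ for every $x$. All designs have size at most $n_0+j_1T\le CT\log T$.

Finally, let $A\in\mathcal A_{j_1}$. By (4), $w(A,k_{W_A})\le R+a_{j_1}\le CR\log T$. Take the admissible sequence of Theorem 3.1(iii) for $(A,k_{W_A})$. At each level $j>j_1$, partition $A$ by the member of that sequence with index $j-1$, and keep the design $W_A$. Level $j$ then has at most $2^{2^{j_1}}2^{2^{j-1}}\le2^{2^j}$ cells. These levels contribute at most $CR\log T$, which proves Theorem 4.6. □

### 4.5 THE CURSE OF DIMENSIONALITY

Consider a sequence of kernels $k_D$ on $X=[0,1]^D$, with arbitrary noise levels. Assume that, for fixed $L,\alpha>0$,
$$d(x,y)^2\le2L\|x-y\|_\infty^\alpha.\tag{9}$$
This follows from the Hölder assumption of Grünewälder et al. (2010). It gives $\log N_0(X,u)\le D\log\lceil(2L/u^2)^{1/\alpha}\rceil$, so regret $O(\sqrt D)$ needs no evaluations.

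**Theorem 4.9** *Let $T=T_D\ge2$ with $\log T=o(D)$. The following are equivalent.*

*(a) $\bar R_T(k_D)=o(\sqrt D)$.*

*(b) $\log N_T(X,\varepsilon)=o(D)$ for every $\varepsilon>0$.*

*(c) Uniformly over the means, regret $o(\sqrt D)$ is achieved by strategies that choose all their plays before observing anything.*

*Suppose also that $k_D$ is a $\mathbb Z^D$-periodic function of $x-y$, and that (9) holds with $\|x-y\|_2/\sqrt D$ in place of $\|x-y\|_\infty$. Then these statements are equivalent to*

*(d) $\inf_{|Z|\le T}\iint d_Z(x,y)^2\,dx\,dy\to0$.*

The normalization by $\sqrt D$ is the scaling of lengthscales advocated by Hvarfner et al. (2024).

PROOF. Clearly (c) implies (a).

If (b) fails, then $\log N_T(X,\varepsilon)\ge2aD$ along a subsequence, for some $a,\varepsilon>0$. Theorem 4.3 with $m=aD$ and $\delta=\sqrt{2L}$ contradicts (a).

Assume (b). Choose the set $A$ of the cover that maximizes $\mathbb E\sup_Ar$, play its design, and maximize the posterior mean. By (1) and Theorem 3.1(ii), the regret is at most
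$$2\sqrt{L\log N_T(X,\varepsilon)}+C\int_0^\varepsilon\sqrt{\log N_0(X,u)}\,du.$$
Divide by $\sqrt D$, let $D\to\infty$ and then let $\varepsilon\to0$. This gives (c).

Now make the additional assumptions. Under (b), some set $A$ of the cover, which we may take closed, has volume $e^{-o(D)}$. Let $H$ be the Hamming distance from a uniform point $x$ to $A$. The bounded differences inequality gives $\operatorname{vol}(A)\le\exp(-2(\mathbb EH)^2/D)$, so $\mathbb EH=o(D)$. The squared Euclidean distance to $A$ is at most $H$, so $\mathbb E\,d(x,A)^2\to0$. The design of $A$ therefore satisfies $\iint d_Z^2\le\varepsilon^2+o(1)$, which proves (d).

Under (d), for large $D$ some $d_Z$-ball of radius $\varepsilon/4$ has volume at least $1/2$. With positive probability, $O(D)$ random translates of it modulo 1 cover an $\varepsilon/4$-net of size $e^{O(D)}$. By stationarity, each translate is a ball for the translated design. Doubling the radii gives $N_T(X,\varepsilon)=O(D)$, and hence (b). □

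### 4.6 A SINGLE PRIOR

Let $V_T=w(X,k)-R_T(0,k)$ be the optimal expected reward for the centered prior $k$. Consider a martingale $\nu_0,\dots,\nu_n$ of probability measures on a finite subset of $X$. Let $M$ be the random $n\times n$ Gram matrix of its increments, and define
$$M_{st}=\iint k\;d(\nu_s-\nu_{s-1})\,d(\nu_t-\nu_{t-1}),\qquad\Theta_n=\sup\mathbb E\operatorname{tr}M^{1/2}.$$
The supremum is over all such martingales.

**Theorem 4.10** *If $\eta\le\operatorname{diam}(X,k)$ and $n\ge2$, then*
$$V_n\le C\sqrt{\log n}\;\Theta_n\qquad\text{and}\qquad\Theta_n\le C\log n\cdot V_{6n^3}.$$

The strategy in the proof generalizes greedy descent of a Gaussian tree, as used by Addario-Berry and Maillard (2020).

PROOF. Scale the diameter to 1. Using two arms at distance 1, we get $\Theta_n\ge1/2$ and $V:=V_{6n^3}\ge c$. Put $h_t=\int\psi\,d(\nu_t-\nu_{t-1})$. Then $\operatorname{tr}M^{1/2}$ is the nuclear norm $\|H\|_*$ of the matrix $H$ with columns $h_t$, and $\|H\|_*\le n$.

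*First inequality.* By continuity of paths, we may restrict $\hat x$ to a finite set. Let $\nu_t$ be the law of $\hat x$ given $\mathcal F_t$. Since $\sum_tu_tu_t^\top\preceq I$, the expected reward is
$$\mathbb E\sum_t\zeta_t\langle u_t,h_t\rangle\le\mathbb E\big[\max_t|\zeta_t|\,\|H\|_*\big]\le2\sqrt{\log n}\,\Theta_n+n^2\,\mathbb E\big(|\zeta_1|-2\sqrt{\log n}\big)_+.$$
The last term is at most 1.

*Second inequality.* Fix a martingale and $\lambda\ge2/n$. At step $t$, the player draws two independent successors $\nu',\nu''$ of the path so far, with increments $h',h''$. The player then measures $g$ along $h'-h''$, $h'$ and $h''$, in that order.

Each measurement is a difference of two averages, each over $n^2$ fresh arms drawn from the relevant measure. After adding artificial noise, measurement $i$ equals $\langle g,a_i\rangle+\mathcal N(0,\lambda^2)$. The vector $a_i$ is known, has norm at most 1, and is within $2/n$ of its target in expectation. Only these three numbers are retained, and posteriors below are conditional on retained data.

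The player moves to $\nu'$ if the first measurement exceeds its conditional mean, and to $\nu''$ otherwise. This choice is a fair coin independent of the draws, so $(\nu_t)$ is a martingale with the original law. The recommendation is a draw from $\nu_n$.

Let $\Sigma$ be the posterior covariance of $g$ before step $t$. Put
$$\chi_t(a)=\sqrt{\langle a,\Sigma a\rangle+\lambda^2}-\lambda,\qquad u=\frac{\Sigma a_1}{\sqrt{\langle a_1,\Sigma a_1\rangle+\lambda^2}}.$$
Step $t$ contributes $\mathbb E\langle u,h'-h''\rangle/\sqrt{2\pi}$ to the expected reward. Since $|u|\le1$ and $\langle u,a_1\rangle\ge\chi_t(a_1)$, we obtain $\sum_t\mathbb E\chi_t(a_1)\le\sqrt{2\pi}\,V+2$.

The function $\chi_t$ is convex, even and 1-Lipschitz. Jensen's inequality therefore gives $\mathbb E\chi_t(a_i)\le\mathbb E\chi_t(a_1)+4/n$ for $i=2,3$. Also, $\chi_t(a)\ge\frac\lambda2\log(1+\lambda^{-2}\langle a,\Sigma a\rangle)$.

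Let $\tilde H$ have as its $t$-th column the vector $a_2$ or $a_3$, according to the move made. Telescope the log-determinant over all $3n$ measurements, as in Srinivas et al. (2010), and then drop the other $2n$ vectors. This gives
$$\mathbb E\log\det(I+\lambda^{-2}\tilde H\tilde H^\top)\le\frac2\lambda\sum_{t,i}\mathbb E\chi_t(a_i)\le\frac{CV}\lambda.$$

The law of $\tilde H$ does not depend on $\lambda$. Each singular value $s\le\sqrt n$ satisfies
$$s\le\frac2n+C\int_{2/n}^{2n}\log(1+s^2/\lambda^2)\,d\lambda,$$
as one sees by integrating over $[s,2s]$ when $s\ge2/n$. Thus $\mathbb E\|\tilde H\|_*\le2+CV\log n$. Finally, $\mathbb E\|H-\tilde H\|_*\le2$. □

## 5 CONCLUSIONS AND FUTURE WORK

For every kernel and noise level, chaining with one experiment per cell determines the worst-case Bayesian simple regret up to logarithms. In this worst case, a descent with $O(\log T)$ batches is nearly as good as full lookahead. In high dimension, the same covering idea gives an exact criterion for nontrivial regret.

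Several questions remain. We do not know whether the logarithmic factors can be removed, and we have not addressed the cost of computing good partitions. The regret for one particular mean can be much smaller than the worst case, as it is for centered Brownian motion (Grill et al., 2018). Theorem 4.10 covers each centered prior, but it controls the reward and is too coarse to resolve small regrets.

## A Width computations

For $\eta=0$, Neumayer and Ullrich (2026) compare sampling errors with widths through determinant-maximizing designs. We give a short argument of this kind that also covers noise. Approximation by a family of subspaces goes back to Temlyakov (1998).

**Lemma A.1** *We have $\omega_{n+1}(A)\le\Delta_n(A)$. If $n\ge\max(2p,1)$, then*
$$\Delta_n(A)\le4\omega_p(A)+3\eta\sqrt{p/n}.$$

PROOF. The first claim follows from (2), using the span of the design and one point of $A$.

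For the second, choose $n+1$ points of $\bar A$ that maximize $\det(K+\eta^2I)$. If the maximum is zero, then $\Delta_n(A)=0$. Otherwise, define $s$ as in Proposition 4.7. Omitting the point that attains $s$ shows that $\Delta_n(A)\le2s$. Moreover, $\operatorname{tr}(K+\eta^2I)^{-1}\le(n+1)/(s^2+\eta^2)$.

The $n+1-p$ smallest eigenvalues of $K$ sum to at most $(n+1)\omega_p^2$. With $\lambda=(n+1)/(n+1-p)$, the inequality between arithmetic and harmonic means gives $s^2+\eta^2\le\lambda^2\omega_p^2+\lambda\eta^2$. Hence $s^2\le4\omega_p^2+2p\eta^2/n$. □

*Comparison with earlier bounds.* Taking common refinements of optimal covers gives, exactly as for $\gamma_2$,
$$\Gamma_n\le C\int_0^\infty\sqrt{\log N_n(X,u)}\,du\le C\int_0^{\Delta_n(X)}\sqrt{\log N_0(X,u)}\,du.\tag{10}$$
Under (9), a grid gives $\Delta_n(X)=O(n^{-\alpha/(2D)})$ for fixed $D$. This recovers the exponent of Grünewälder et al. (2010).

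For $\eta>0$, repeatedly playing the arm of largest variance gives $\Delta_n(X)^2\le4\eta^2(e^{2I_n/n}-1)$, where $I_n$ is the maximal information gain. This recovers the usual simple regret bounds up to logarithms.

*An example.* The last step of (10) can lose a great deal. For $q\ge2$, take $\eta=1$, arms $(u,v)\in\{\pm1\}^q\times\{\pm1\}^{q^2}$, and
$$f(u,v)=q^{-1/2}\langle g,u\rangle+q^{-3/2}\langle g_u,v\rangle,$$
where $g$ and the $g_u$ are independent standard Gaussian vectors. The expected maximum has order $\sqrt q$.

Any design of size below $2^q$ leaves some fibre $\{u\}\times\{\pm1\}^{q^2}$ unplayed, so $w(X,k_Z)\ge\sqrt{2q/\pi}$. The right side of (10) is therefore of the trivial order for all $n<2^q$.

On the other hand, $\omega_q(X)\le q^{-1/2}$, and each fibre has $\omega_{q^2+1}=0$. For $n=q^4$, Lemma A.1 gives $\Delta_n(X)\le Cq^{-1/2}$ and $\Delta_n(\text{fibre})\le C/q$. Use the partition $\{X\}$ while $2^j<q$, the fibres while $2^j<q+q^2$, and singletons afterwards. Then $\Gamma_n\le C$, so $O(q^4\log q)$ evaluations give bounded regret.
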